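# Hashed Blocks Simulate Independent Samples for All Label-Invariant Statistics of Large Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block sampling is cheap, but most estimators are analyzed only for independent records. Chen, Zhang and Wang proposed closing this gap for the empirical variance by sampling blocks from a table stored under a 4-wise independent hash function. We prove that the same hashing assumption closes it for every estimator that ignores the names of the values, when the table is large and the blocks are small.

Fix $0<\gamma\le 1/200$. Suppose that we read random hash buckets holding $s$ records in expectation, that buckets have expected size at most $s^{\gamma}$, and that the table has at least $s^{2+200\gamma}$ records. Our sampler treats the rare oversized buckets record by record and discards a small fraction of what it reads. The frequency profile of its output is within expected total variation distance $O(s^{-\gamma})$ of the profile of an independent sample. This remains true if all values of relative frequency at least $s^{-1+15\gamma}$ keep their names.

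In this regime, label-invariant estimators of entropy, distinct values and frequency moments therefore run unchanged. We also show that 3-wise independence does not suffice for this sampler, however large the table is.

**KEYWORDS:** Block Sampling; Limited Independence; Invariance Principle

## 1 INTRODUCTION

Query optimizers and feature selection tools estimate many statistics from samples, including variances, quantiles, numbers of distinct values and entropies. The guarantees for these estimators usually assume independent records. Fetching such records costs one page access each. Reading whole blocks is much cheaper, but the records in a block may be strongly correlated.

Chen, Zhang and Wang [7] observed that many tables are already organized by a hash of the key. They proposed using 4-wise independence of this hash function to estimate the variance from blocks, at the asymptotic record cost of independent sampling. Their argument is specific to the variance: the estimator has degree two, so its mean squared error involves four records at a time. An optimal entropy estimator has no such bounded degree.

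This leaves the general question behind their work. *Can a cheaply hashed table replace independent sampling without a new analysis of each estimator?* There are two reasons for doubt. A 4-wise independent hash function says little about five records, and all blocks are produced by the same function.

We show that the answer is yes for all label-invariant estimators, provided that the block size is at most a small power of the sample size and the table size is somewhat more than the square of the sample size. Under these conditions we prove the following.

- **Simulation (Theorem 1).** From $r$ blocks of expected size $b$, and $o(r)$ single records, we produce $(1-o(1))rb$ records that no label-invariant test can distinguish from independent ones. The test may know the table and the hash function, and may use the names of all frequent values. No assumption is made on the data.
- **Consequences (Corollaries 1 and 2).** The entropy of a column with $N$ values can be estimated to constant error from $O(N/(b\log N))$ blocks. For a numeric column, the sample distribution function can be coupled with that of an independent sample, with an error far below the sampling noise.
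- **Sharpness (Theorem 2).** Theorem 1 is false for 3-wise independence. The exponent 2 in its table-size condition cannot be lowered.

The results are asymptotic, and the other exponents have not been optimized.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A table has $n$ records with distinct keys. Each record has a *value*, which may be any function of the record chosen independently of the hash function. Examples are an attribute, a tuple of attributes, or an attribute replaced by a null symbol when a predicate fails. Value $x$ occurs $n_x$ times. An *independent sample* consists of records drawn uniformly with replacement.

**Definition 1 (Hashed table).** A random function $h$ from keys to $\{1,\dots,m\}$ is *$k$-wise independent* if its values on any $k$ distinct keys are independent and uniform. *Block* $j$ is the set of records hashed to $j$. Its expected size is $b=n/m\ge1$.

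**Definition 2 (Summary).** Fix a set $\mathcal N$ of *named* values. The *summary* $\Phi_{\mathcal N}(S)$ of a sample $S$ lists the count of each named value and, for each $z\ge1$, the number of other values that occur exactly $z$ times.

The summary $\Phi_\emptyset$ is the *frequency profile*. An estimator is *label-invariant* if it is a possibly randomized function of this profile. If every value is named, the summary is the whole sample up to order.

We write $d_{\rm TV}$ for total variation distance, and $|\cdot|_1$ for the sum of the absolute entries of an array or coefficients of a polynomial. The notation $\mathbb E[X;E]$ means $\mathbb E[X\mathbb 1_E]$.

**Table 1: Main notation.**

| Notation | Description |
|---|---|
| $n,\ m,\ b$ | numbers of records and blocks, and $b=n/m$ |
| $r,\ s$ | number of blocks drawn, and $s=rb$ |
| $\eta,\ \ell$ | slack, and output size $\ell=\lfloor(1-2\eta)s\rfloor$ |
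| $\lambda_x$ | rate $sn_x/n$ of value $x$; the rates sum to $s$ |
| $\lambda(U)$ | total rate of a set $U$ of values |
| $u,\ L,\ K$ | $u=s^{\gamma}$, $L=u^4$, $K=u^{15}$ |

### 2.2 Existing Solutions

**Variance from hashed blocks.** The algorithm of [7] applies Chebyshev's inequality within each block and takes a median across blocks. Its blocks are windows of consecutive positions in hash order. Ours are the hash buckets themselves, and we use none of its lemmas.

**Arbitrary layouts.** Chaudhuri, Das and Srivastava [5] adapt histogram and distinct-value estimation to correlated blocks. Narayanan, Rozhoň, Tětek and Thorup [15] give instance-optimal or nearly instance-optimal block algorithms for means, quantiles and histograms. On a bad layout, a block is worth only one record [15].

**More randomness.** A fully random hash function makes a union of blocks a uniform sample. For the $\ell$ smallest hash values to select a nearly uniform set, $O(\ell)$-wise independence suffices [6], but this order grows with the sample. Constant independence can imitate full randomness if the keys carry enough entropy [8], which is an assumption on the data.

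**What is missing.** None of these results transfers the guarantee of an arbitrary label-invariant estimator to blocks of a worst-case table under constant independence.

## 3 OUR SOLUTION

The analysis replaces the blocks by ideal Poisson samples one at a time and expands the effect of a block over subsets of its records. Terms involving one record cancel exactly. Terms involving two records nearly cancel, because 4-wise independence makes pair statistics accurate for the single hash function in use.

Larger subsets need not cancel. We show that their effect is small because each added record is hidden by the noise from discarding records. A frequent value is hidden among its own copies. A rare value is hidden among other anonymous values with the same count.

Proofs are in Appendix A.

### 3.1 The Sampler

A block is *oversized* if it has more than $L$ records, and its records are then *overflow records*. A directory of block sizes, built when the table is stored, identifies them.

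**Algorithm 1: Hashed Block Sample**

**Input:** hashed table, block count $r$, threshold $L$, output size $\ell$

1. Draw $r$ blocks uniformly with replacement. Put the records of those that are not oversized into a multiset, the *pool*.
2. Let $n_o$ be the number of overflow records. Add $\mathrm{Poisson}(rn_o/m)$ independent uniform overflow records to the pool.
3. Return $\ell$ members of the pool chosen uniformly without replacement. Fail if there are fewer than $\ell$.

**Theorem 1.** *Fix $0<\gamma\le1/200$ and use the notation of Table 1. Suppose that:*

- *$h$ is 4-wise independent;*
- *$b\le u$ and $1/u\le\eta\le1/4$;*
- *$n\ge s^2u^{200}$;*
- *all but at most $u$ members of $\mathcal N$ have relative frequency at least $K/s$.*

*Let $S$ be the output of Algorithm 1, and let $S^*$ be an independent sample of $\ell$ records. Then*

$$\mathbb E_h\, d_{\rm TV}\big(\mathrm{Law}(\Phi_{\mathcal N}(S)\mid h),\ \mathrm{Law}(\Phi_{\mathcal N}(S^*))\big)=O(1/u).$$

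*The algorithm reads at most $r$ blocks and, in expectation, $O(r/u^8)$ single records. The constants depend only on $\gamma$.*

In the rest of this section we assume these hypotheses, and that $s$ is large in terms of $\gamma$. A value is *frequent* if $\lambda_x\ge K$. Naming more values refines the summary, so we may assume that every frequent value is named. The unnamed values are called *light*.

### 3.2 Draws and Pair Statistics

A *real draw* consists of one uniform block, taken to be empty if oversized, and an independent $\mathrm{Poisson}(1/m)$ number of copies of each overflow record. An *ideal draw* consists of an independent $\mathrm{Poisson}(1/m)$ number of copies of every record.

Given $h$, the pool is a sum of $r$ independent real draws. Both kinds of draw contain $\lambda_x/r$ records of value $x$ on average.

A draw $A$ is *long* if $|A|>2L$. Its Poisson part has mean at most $b$. Hence, for every $h$, $\mathbb E[|A|^2;A\text{ long}]$ is smaller than any fixed power of $1/s$.

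The *pair intensity* of a draw at $(x,y)$ is the expected number, given $h$, of ordered pairs of distinct positions with values $x$ and $y$. We use three such arrays:

- $\nu$, for a real draw;
- $\nu^*(x,y)=\lambda_x\lambda_y/r^2$, for an ideal draw;
- $\nu^*+d$, for a uniform block without the overflow rule. This defines the discrepancy $d$.

Arrays extend to sets of values by summation.

**Lemma 1.** *For fixed sets $U,U'$ of values,*

$$\mathbb E\,d(U,U')\le0,\qquad \mathbb E\,(r\,d(U,U'))^2\le 3\lambda(U)\lambda(U')/m .$$

*Moreover, $\nu=\nu^*+d-g^-+g^+$, where $0\le g^-\le\nu^*+d$, $0\le g^+\le\nu^*$, and $\mathbb E|g^\pm|_1=O(u^{-4})$. In particular, $\nu\le2\nu^*+d$.*

### 3.3 Classes of Values

Fix $0\le a<r$. Let $Y=(Y_x)$ be the count vector of $a$ real draws and $r-1-a$ ideal draws, all independent given $h$.

Each named value forms a *class* by itself. For each integer $c\ge0$, *light class $c$* consists of the light values with $Y_x=c$. Let $\Lambda_c$ be the total rate of class $c$.

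The *cover* of a named value $x$ is its set of $Y_x$ records. The cover of light class $c$ is the set of records of light values with count $c+1$. Let $\sigma_c$ be the size of the cover. Different classes have disjoint covers.

Let $\pi_x$ be the Poisson law of mean $(1-1/r)\lambda_x$, and put

$$\bar\Lambda_c=\sum_{x\text{ light}}\lambda_x\pi_x(c).$$

We label classes and assign weights as follows.

- A frequent value $x$ is *rich*, with weight $w_x=\lambda_x$.
- A light class with $\bar\Lambda_c\ge K^4$ is *rich*, with weight $w_c=\bar\Lambda_c$.
- Every other class is *poor*, with weight $K^4$.

These labels and weights do not depend on $h$ or $Y$.

Call $Y$ *balanced* if all light counts are below $6K$, every class has $\Lambda_c\le2w_c$, and every rich class has $\min(\Lambda_c,\sigma_c)\ge w_c/2$. There are then $O(K)$ nonempty poor classes, of total rate $O(K^5)$.

For light $x$, put $\delta_x=r\nu(x,x)+\lambda_x^2/r$. Call $h$ *regular* if $\sum_x\delta_x\le K^2$.

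**Lemma 2.**

*(i) We have $\mathbb E\delta_x\le3\lambda_x^2/r$, $\mathbb E\sum_x\delta_x\le3Kb$, and $\mathbb E\sum_x\delta_x^2=O(K^3b^2/s)$. In particular, $h$ is regular with probability $1-O(b/K)$.*

*(ii) Given $h$, the law of a light count $Y_x$ is within distance $\delta_x$ of $\pi_x$.*

*(iii) Given a regular $h$, the vector $Y$ is balanced with probability $1-O(s^{-2})$.*

For an array $f$ on $j$-tuples of classes, define

$$\|f\|^2=\sum_{c_1,\dots,c_j}\frac{f(c_1,\dots,c_j)^2}{w_{c_1}\cdots w_{c_j}} .$$

Class membership depends on $h$ through $Y$, so Lemma 1 does not apply to classes directly. The next lemma handles this dependence.

**Lemma 3.** *We have $\mathbb E[r\|d\|;Y\text{ balanced}]=O(u^{-98})$. If $Y$ is balanced and an array $g$ on pairs of classes satisfies $0\le g\le2\nu^*+|d|$, then*

$$r\|g\|\le\sqrt{8|g|_1}+r\|d\|. \tag{1}$$

### 3.4 Smoothing by Discarding Records

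To *thin* a sample is to keep each record independently with probability $p=1-\eta$. Introduce a formal variable $t_x$ for each named value, and variables $y_0,y_1,\dots$. The law of the summary of thinned $Y$ has generating polynomial

$$G_Y=\prod_{x\text{ named}}(\eta+pt_x)^{Y_x}\prod_{x\text{ light}}\beta_{Y_x},\qquad \beta_c=\sum_{z=0}^{c}\binom czp^z\eta^{c-z}y_z .$$

Adding one record multiplies $G_Y$ by a factor that depends only on the record's class. The factor is $M_x=\eta+pt_x$ for a named value and $M_c=\beta_{c+1}/\beta_c$ for a light class. Put $\Delta_c=M_c-1$.

For a list $Q=(c_1,\dots,c_k)$ of classes, define

$$R_j(Q)=\sum_{T\subseteq\{1,\dots,k\},\ |T|\ge j}\ \prod_{i\in T}\Delta_{c_i}.$$

Let $J=\lceil1/\gamma\rceil$ and $\kappa=2L/\sqrt{\eta K}\le2u^{-3}$.

**Lemma 4.** *Let $Y$ be balanced.*

*(i) Let $Y'$ arise from $Y$ by adding at most $2L$ records. For $1\le j\le J$ and any real array $f$ on $j$-tuples of rich classes,*

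$$\Big|G_{Y'}\sum f(c_1,\dots,c_j)\Delta_{c_1}\cdots\Delta_{c_j}\Big|_1=O\big(\eta^{-j/2}\|f\|+u^{-7J}|f|_1\big).$$

*(ii) Let $Y'$ arise by adding at most one record. Let $Q$ be a random list of at most $2L$ rich classes. Let $\omega_i$ be the array of expected numbers of ordered $i$-tuples of distinct positions of $Q$ having given classes. For $1\le i\le j\le3$,*

$$|G_{Y'}\,\mathbb E R_j(Q)|_1=O\big(\eta^{-i/2}\kappa^{j-i}\|\omega_i\|+s^{-3}\big).$$

Neither bound depends on the number of classes. Part (ii) controls all subsets of three or more records using only pair statistics.

### 3.5 Replacing One Draw

**Lemma 5.** *Let $A$ be a fresh real draw and $A^*$ a fresh ideal draw. For each $0\le a<r$,*

$$r\,\mathbb E_{h,Y}\Big[\big|\mathbb E_AG_{Y+A}-\mathbb E_{A^*}G_{Y+A^*}\big|_1;\ h\text{ regular}\Big]=O(1/u).$$

Summing over the $r$ replacements gives Theorem 1.

## 4 APPLICATIONS AND LIMITS

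### 4.1 Label-Invariant Statistics

Under the hypotheses of Theorem 1, any label-invariant estimator keeps its accuracy on the output of Algorithm 1. Its failure probability, averaged over $h$, grows by $O(1/u)$. Taking $\eta=1/u$ wastes only a vanishing fraction of the records.

This covers profile-based distinct-value estimators [11] and the sample-optimal estimators of Valiant and Valiant [18]. The latter use $O(N/\log N)$ independent samples for either of two tasks, at any fixed accuracy $\epsilon$ and fixed confidence:

- estimating the entropy of a distribution on at most $N$ values to within $\epsilon$;
- estimating the support size to within $\epsilon N$, when all nonzero probabilities are at least $1/N$.

For small $\epsilon$, this order is optimal for independent samples [18].

**Corollary 1.** *Fix $\gamma$ as in Theorem 1 and $\epsilon>0$. Let $h$ be 4-wise independent, $N$ sufficiently large, $b\le N^{\gamma/2}$, and $n\ge N^{2+200\gamma}$. Both tasks can be solved with probability at least $2/3$ using $O(N/(b\log N))$ expected block and record reads. The same holds for estimating, to within $\epsilon$, the mutual information of two columns with at most $N$ distinct value pairs.*

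### 4.2 Numeric Columns

**Corollary 2.** *Let the values lie in $[0,1]$, and assume the first three hypotheses of Theorem 1. The samples $S$ and $S^*$ can be coupled so that, with probability $1-O(1/u)$, their empirical distribution functions differ everywhere by $O(s^{-1+15\gamma})$. Their means and variances then differ by the same order.*

This difference is $o(s^{-1/2})$. Confidence intervals for independent samples, such as the variance bounds of Maurer and Pontil [13], therefore carry over after allowing for this shift and for the extra failure probability.

### 4.3 Three-Wise Independence Is Not Enough

**Theorem 2.** *Fix $\gamma$, an integer $b$, and $\eta\le1/4$, and let $r\to\infty$. Put $N=b\lceil r^2\sqrt b\rceil$. For every $t\ge1$, there is a table of $n=Nt$ records with a 3-wise independent hash function for which the distance in Theorem 1, with $\mathcal N=\emptyset$, is at least*

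$$1-b^{-1/2}-e^{-\sqrt b/8}-o(1).$$

*The $o(1)$ term is uniform in $t$. For $t=1$, the hash function is fully random.*

Taking $t$ large shows that independence of order four is needed. Taking $t=1$ gives a table of about $s^2/\sqrt b$ records, so no condition of the form $n\ge s^{2-\epsilon}$ would suffice.

## 5 RELATED WORK

Chen, Zhang and Wang [7] proposed using 4-wise independent storage order to justify block sampling, and their paper is our starting point. Andoni, Indyk, Onak and Rubinfeld [2] study sublinear testing with block access on arbitrary layouts. Thorup [17] shows that pairwise independence gives accurate subset estimates from bottom-$k$ samples. Pătraşcu and Thorup [16] prove lower bounds on the independence needed for linear probing and min-wise hashing.

Several tools in our proof are established. The variance calculation in Lemma 1 is the standard use of 4-wise independence, as in Alon, Matias and Szegedy [1]. The relation between $\Lambda_c$ and $\sigma_c$ is the Good–Turing identity [9]. Replacing draws one at a time is Lindeberg's method [4], which Meka and Zuckerman [14] combine with limited independence. Pseudorandom generators that preserve sums in total variation appear in [10], and bounded independence with added noise is studied in [12].

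Our setting differs in that one hash function determines every block, while the test is an arbitrary function of a summary whose dimension grows with the sample.

## 6 CONCLUSION

For large tables and small blocks, 4-wise independent hashing lets block sampling reproduce the law of every label-invariant statistic of an independent sample, up to vanishing error. Independence of order three does not. Two questions remain open: the largest block size for which the simulation holds, and whether sampling without replacement permits a version for tables smaller than $s^2$.

## REFERENCES

[1] N. Alon, Y. Matias, M. Szegedy. 1999. The space complexity of approximating the frequency moments. *JCSS* 58.

[2] A. Andoni, P. Indyk, K. Onak, R. Rubinfeld. 2009. External sampling. In *ICALP*.

[3] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. 2005. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.

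[4] S. Chatterjee. 2006. A generalization of the Lindeberg principle. *Ann. Probab.* 34.

[5] S. Chaudhuri, G. Das, U. Srivastava. 2004. Effective use of block-level sampling in statistics estimation. In *SIGMOD*.

[6] Xue Chen, S. Huang, X. Li, H. Wang. 2026. Bounded independence for $k$-min-wise hashing: tight bounds and limitations of structured hashing. arXiv:2607.27157.

[7] Xingguang Chen, F. Zhang, S. Wang. 2022. Efficient approximate algorithms for empirical variance with hashed block sampling. In *KDD*.

[8] K.-M. Chung, M. Mitzenmacher, S. Vadhan. 2013. Why simple hash functions work: exploiting the entropy in a data stream. *Theory of Computing* 9.

[9] I. J. Good. 1953. The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

[10] P. Gopalan, R. Meka, O. Reingold, D. Zuckerman. 2013. Pseudorandom generators for combinatorial shapes. *SIAM J. Comput.* 42.

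[11] P. Haas, J. Naughton, S. Seshadri, L. Stokes. 1995. Sampling-based estimation of the number of distinct values of an attribute. In *VLDB*.

[12] E. Haramaty, C. H. Lee, E. Viola. 2018. Bounded independence plus noise fools products. *SIAM J. Comput.* 47.

[13] A. Maurer, M. Pontil. 2009. Empirical Bernstein bounds and sample-variance penalization. In *COLT*.

[14] R. Meka, D. Zuckerman. 2013. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42.

[15] S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. 2024. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

[16] M. Pătraşcu, M. Thorup. 2010. On the $k$-independence required by linear probing and minwise independence. In *ICALP*.

[17] M. Thorup. 2013. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In *STOC*.

[18] G. Valiant, P. Valiant. 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

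## A PROOFS

The proofs of Lemmas 1–5 use $s\ge u^{200}$, $r\ge s/u$ and $m\ge s^2u^{199}$.

**Proof of Lemma 1.** Let $n_U=\lambda(U)m/r$ be the number of records with value in $U$. We have

$$(\nu^*+d)(U,U')=\frac1m\sum_{i\ne i'}\mathbb 1[h(i)=h(i')],$$

where $i$ has value in $U$ and $i'$ has value in $U'$. By 4-wise independence, the indicators of distinct unordered pairs are pairwise independent. Each occurs at most twice in the sum. The variance is therefore at most $2n_Un_{U'}/m^3$. Also, $\mathbb E\,d(U,U')=-n_{U\cap U'}/m^2$. These give the first two claims.

Let $g^-$ be the contribution of oversized blocks to $\nu^*+d$. Let $g^+$ count the pairs in a real draw that contain an overflow record. If $o_x\le\lambda_x$ is the part of $\lambda_x$ due to overflow records, then

$$r^2g^+(x,y)=\lambda_x\lambda_y-(\lambda_x-o_x)(\lambda_y-o_y).$$

This gives the decomposition and the pointwise bounds.

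The size $X$ of a uniform block satisfies $\mathbb EX^4\le b^4+6b^3+7b^2+b\le15b^4$. Hence

$$\mathbb E|g^-|_1\le\mathbb E[X^2;X>L]\le\frac{15b^4}{L^2},\qquad \mathbb E|g^+|_1\le2b\,\mathbb E[X;X>L]\le\frac{30b^5}{L^3}.$$

Both are $O(u^{-4})$. □

**Proof of Lemma 2.** (i) Lemma 1 gives $0\le\delta_x\le3\lambda_x^2/r+r\,d(x,x)$. Take first and second moments, and use $\lambda_x<K$ and $\sum_x\lambda_x\le s$. Markov's inequality gives the statement about regularity.

(ii) Let $X$ be the count of $x$ in a real draw, and let $\mu=\lambda_x/r\le1$ be its mean. Then $\Pr(X=0)\ge1-\mu$ and $\Pr(X=1)\ge\mu-\nu(x,x)$. So $X$ is within distance $\nu(x,x)$ of $\mathrm{Bernoulli}(\mu)$, which is within $\mu^2$ of $\mathrm{Poisson}(\mu)$. Sum these errors over the draws.

(iii) Replace long draws by empty ones. This changes $Y$ with probability $O(s^{-3})$ and changes the expectations below by $o(1)$.

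Each count is now a sum of independent terms in $[0,2L]$. By Chernoff bounds, a frequent value has $Y_x<\lambda_x/2$ with probability $e^{-\Omega(K/L)}$. A light value has $Y_x\ge6K$ with probability at most

$$(e\lambda_x/6K)^{3K/L}\le\lambda_x2^{1-3K/L}.$$

Summed over values, both probabilities are $O(s^{-3})$.

For $c\ge6K$ we have $\bar\Lambda_c\le s2^{-c}$, so such a class is poor. It remains to treat light classes $c<6K$. Since $(c+1)\pi_x(c+1)=(1-1/r)\lambda_x\pi_x(c)$, part (ii) and regularity give

$$\mathbb E\Lambda_c=\bar\Lambda_c\pm O(K^3),\qquad \mathbb E\sigma_c=(1-1/r)\bar\Lambda_c\pm O(K^3). \tag{2}$$

We use the following result [3, Theorems 2 and 4]. Let $Z$ be a function of independent variables, and let $Z_j'$ be obtained by resampling variable $j$. Put $V^+=\sum_j\mathbb E'(Z-Z_j')_+^2$, where $\mathbb E'$ averages over the resampling. If $(Z-Z_j')_+\le M_0$ always, then for each integer $q\ge2$,

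$$\|Z-\mathbb EZ\|_q\le C_q\big(\|V^+\|_{q/2}^{1/2}+M_0\big).$$

Both $\Lambda_c$ and $\sigma_c$ have the form $Z=\sum_{x\text{ light}}f_x\mathbb 1[Y_x=c']$, with $0\le f_x=O(K)$ and $c'=O(K)$. Resampling a draw can remove only the terms of values occurring in the old or new draw. Thus $M_0=O(LK)$.

A value with count $c'$ occurs in at most $c'$ old draws and, in expectation, at most $\lambda_x$ new draws. Consequently

$$V^+\le M_0\sum_{x:Y_x=c'}f_x(c'+\lambda_x)\le K^3Z.$$

Using $\|Z\|_{q/2}\le\mathbb EZ+\|Z-\mathbb EZ\|_q$, we obtain

$$\|Z-\mathbb EZ\|_q=O_q\big(\sqrt{K^3\,\mathbb EZ}+K^3\big).$$

Now $w_c=\max(\bar\Lambda_c,K^4)$, so a deviation of $w_c/4$ has probability $O_q(K^{-q/2})$. Choose $q$ large in terms of $\gamma$, use (2), and take a union bound over the $O(K)$ classes. □

**Proof of Lemma 3.** Let $V_0$ be the set of light values with $\lambda_x<1$. A value is *seen* if $Y_x>0$. The *atoms* are:

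- the set $V_0$, if nonempty;
- the individual values outside $V_0$, of which there are at most $s+u$;
- the individual seen values of $V_0$.

Every class except light class 0 is a union of single-value atoms. The indicator of light class 0 equals that of $V_0$, minus those of the seen values of $V_0$, plus those of the unseen light values outside $V_0$.

Each atom is used by at most two classes. Since $\lambda(V_0)\le e\bar\Lambda_0$, the atoms used by class $c$ have total rate at most $8w_c$ when $Y$ is balanced.

Call two distinct values of $V_0$ *linked* if they occur together in one of the draws forming $Y$. All other pairs of atoms are unlinked. Apply Cauchy–Schwarz to the unlinked pairs, and use $w_c\ge1$ for the linked ones. This gives

$$r\|d\|\le16\Bigg(\sum_{U,U'\text{ unlinked}}\frac{(r\,d(U,U'))^2}{\lambda(U)\lambda(U')}\Bigg)^{1/2}+4\sum_{x,y\text{ linked}}|r\,d(x,y)| .$$

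Given $h$, a value $x$ is seen with probability at most $\lambda_x$. Two distinct values of $V_0$ are seen and unlinked with probability at most $\lambda_x\lambda_y$, since they must occur in different draws. These bounds do not depend on $h$. By Lemma 1, the first sum has expectation at most

$$\frac3m\big((1+2s+u)^2+s\big)=O(s^2/m).$$

Given $h$, the values $x,y$ are linked with probability at most $2\lambda_x\lambda_y/r+|r\,d(x,y)|$. By Lemma 1 and $\lambda_x,\lambda_y<1$, the second sum has expectation at most

$$\frac{2s^2}{r}\sqrt{\frac3m}+\frac{3s^2}{m}.$$

Together these give $O(bs/\sqrt m)=O(u^{-98})$.

For (1), put $g_1=\min(g,2\nu^*)$. Balance gives $g_1(c,c')\le8w_cw_{c'}/r^2$, and so $r^2\|g_1\|^2\le8|g|_1$. Finally, $0\le g-g_1\le|d|$. □

**Proof of Lemma 4.** Let $Y''$ arise from $Y$ by adding at most $3L$ records. A rich light class has at least $K^3/2$ values under $Y$. It therefore stays nonempty, and multiplication by its factor $M_c$ still represents adding a record. Every rich class has a cover of size at least $w_c/4$ under $Y''$. For a light class, this cover involves $\Omega(K^3)$ distinct values.

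*An orthogonality bound.* Put $\zeta_c=1-1/M_c$. For a record with thinning indicator $\xi$, define its *score* as $(\xi-p)/\eta$. Scores are independent, with mean zero and variance at most $1/\eta$.

Weighting the thinning outcomes by one record's score has the following effect on $G_{Y''}$. For a named value, it replaces one factor $\eta+pt_x$ by $p(t_x-1)$. For a light value of count $c+1$, it replaces $\beta_{c+1}$ by $\beta_{c+1}-\beta_c$. In both cases it multiplies $G_{Y''}$ by $\zeta_c$, where $c$ is the class whose cover contains the record.

Let $\zeta^\alpha$ be a monomial in rich classes, of degree at most $J^2$. Choose $\alpha_c$ records from each cover, using distinct values when the class is light. Let $X_\alpha$ be the product of their scores, averaged over all such choices. Weighting by $X_\alpha$ produces $G_{Y''}\zeta^\alpha$.

There are at least $\prod_c(w_c/4\alpha_c)^{\alpha_c}$ choices. Products of scores over different sets of records are orthogonal. Hence the $X_\alpha$ are orthogonal, and $\mathbb EX_\alpha^2=O(\prod_c(\eta w_c)^{-\alpha_c})$. For any real coefficients $f_\alpha$, it follows that

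$$\Big|G_{Y''}\sum_\alpha f_\alpha\zeta^\alpha\Big|_1\le\mathbb E\Big|\sum_\alpha f_\alpha X_\alpha\Big|=O\Bigg(\Big(\sum_\alpha f_\alpha^2\prod_c(\eta w_c)^{-\alpha_c}\Big)^{1/2}\Bigg). \tag{3}$$

*Part (i).* Substitute the identity

$$\Delta_c=\zeta_c+\dots+\zeta_c^{J-1}+\zeta_c^JM_c$$

and expand. A term that uses some factor $\zeta_c^JM_c$ is a monomial of degree between $J$ and $J^2$, times some $G_{Y''}$. By (3), its norm is $O((\eta K)^{-J/2})=O(u^{-7J})$.

For the other terms, fix the $j$ exponents, which can be done in $O(1)$ ways. Each monomial then comes from at most $j^j$ tuples of classes. Since $\eta w_c\ge1$, inequality (3) bounds their sum by $O(\eta^{-j/2}\|f\|)$.

*Part (ii).* Grouping subsets by their first $J$ positions gives

$$R_J(Q)=\sum_{|T|=J}\ \prod_{l\in T}\Delta_{c_l}\prod_{l>\max T}M_{c_l}.$$

Apply (i) to each term. This gives $|G_{Y'}R_J(Q)|_1=O((2L)^Ju^{-7J})=O(s^{-3})$.

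For $j\le k<J$, the subsets of size $k$ contribute $\frac1{k!}\sum\omega_k(c_1,\dots,c_k)\Delta_{c_1}\cdots\Delta_{c_k}$ in expectation. The array $\omega_k$ is nonnegative, and its sum over the last $k-i$ indices is at most $(2L)^{k-i}\omega_i$. Rich weights are at least $K$, so

$$\|\omega_k\|\le(2L/\sqrt K)^{k-i}\|\omega_i\|.$$

Also $|\omega_k|_1\le(2L)^J$. Apply (i) and sum over $k$. □

**Proof of Lemma 5.** By Lemma 2, unbalanced vectors contribute $O(r/s^2)$. All expectations below are restricted to balanced $Y$. Steps 1–4 apply to both kinds of draw, and there we denote either one by $A$. On pairs of classes, both kinds have pair intensity at most $2\nu^*+|d|$.

Each record of $A$ takes the class of its value under $Y$. The polynomial

$$G_Y\Big(1+\sum_{i\in A}\Delta_{c(i)}\Big) \tag{4}$$

has norm at most $1+2|A|$. Given $h$ and $Y$, it has the same expectation for real and ideal draws. We may therefore subtract it from $G_{Y+A}$ and compare what remains.

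*Step 1: exceptional draws.* Call $A$ *exceptional* if it is long or has one of the following properties. For each property we bound $r$ times its probability.

- *It contains two records from poor classes.* There are $O(K)$ such classes, each of weight $K^4$. Cauchy–Schwarz gives the bound $O(K^{10}/r+K^5r\|d\|)$. Its expectation is $O(u^{-23})$.
- *It contains a light value three times.* Averaged over $h$, the third factorial moment of the count of $x$ is at most $(2\lambda_x/r)^3$. The bound is $O(K^2b^2/s)$.
- *It contains a light value $x$ twice, and light class $Y_x+1$ is poor.* By Lemma 2(ii), the bound is $\mathbb E\sum_x\delta_x\big(\delta_x+\sum_c\pi_x(c)\big)$, where $c<6K$ and $c+1$ is poor. Use Lemma 2(i) and $\lambda_x\pi_x(c)\le2(c+1)\pi_x(c+1)$. The result is $O(K^3b^2/s+K^6/r)$.

A draw that is not long has $|A|^2\le4u^8$. Hence

$$r\,\mathbb E[|A|^2;A\text{ exceptional}]=O(1/u). \tag{5}$$

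In particular, exceptional draws contribute $O(1/u)$ after (4) is subtracted.

*Step 2: repeated light values.* Let $A$ be non-exceptional. A repeated light value of class $c$ multiplies $G_Y$ by $M_cM_{c+1}$, and both classes are rich. By Lemma 4(i), replacing this factor by $M_c^2$ changes the polynomial by $O((\eta K^4)^{-1/2})$.

The expected number of repeated light values is at most $\mathbb E\sum_x\delta_x/r\le3Kb/r$. These replacements therefore contribute $O(b\sqrt u/K)=O(1/u)$.

Let $Q$ list the classes of the rich records of $A$. Take $Q$ to be empty if $A$ is exceptional. After the replacements and the subtraction of (4), what remains is

$$G_YR_2(Q)+\sum_{c\text{ poor}}\mathbb 1[A\text{ has a record of class }c]\;G_Y\Delta_cR_1(Q).$$

*Step 3: terms with a poor record.* Fix a nonempty poor class $c$. We have $G_Y\Delta_c=G_{Y'}-G_Y$, where $Y'$ has one extra record.

Apply Lemma 4(ii), with $i=j=1$, to the list that equals $Q$ when $A$ has a record of class $c$ and is empty otherwise. Its first intensity satisfies $\omega_1(c')\le2\nu^*(c,c')+|d(c,c')|$. Since $\sum_{c'}\Lambda_{c'}^2/w_{c'}\le2s$,

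$$\|\omega_1\|=O\big(K^4\sqrt s/r^2+K^2\|d\|\big).$$

Summing over the $O(K)$ poor classes and multiplying by $r$ gives

$$O\Big(\sqrt u\,\big(K^5b/\sqrt s+K^3r\|d\|\big)+Ks^{-2}\Big).$$

By Lemma 3, its expectation is $O(1/u)$.

*Step 4: three or more rich records.* Let $\omega_2$ be the pair intensity of $Q$. Balance gives $r\|\nu^*\|\le2b$, so $r\|\omega_2\|\le4b+r\|d\|$. By Lemma 4(ii) with $i=2$ and $j=3$, the term $G_YR_3(Q)$ contributes

$$O(\eta^{-1}\kappa b+s^{-2})=O(1/u).$$

*Step 5: two rich records.* Let $\omega_2$ and $\omega_2^*$ be the pair intensities of $Q$ for real and ideal draws. The only remaining difference is

$$\tfrac12G_Y\sum_{c,c'\text{ rich}}(\omega_2-\omega_2^*)(c,c')\,\Delta_c\Delta_{c'} .$$

Let $g$ and $g^*$ be the contributions of exceptional draws to $\nu$ and $\nu^*$. On rich pairs,

$$\omega_2-\omega_2^*=d-g^-+g^+-g+g^* .$$

Each of $g^-,g^+,g,g^*$ satisfies the hypothesis of (1). By Lemma 1 and (5), each has expected total mass $O(u^{-4})$. Lemma 3 and Jensen's inequality give $\mathbb E\,r\|\omega_2-\omega_2^*\|=O(u^{-2})$.

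Lemma 4(i) multiplies this by $\eta^{-1}\le u$ and adds $O(rL^2u^{-7J})$. The total is $O(1/u)$. □

**Proof of Theorem 1.** Given $h$, let $\tau(h)$ be the distance between the laws of the thinned summaries of $r$ real draws and of $r$ ideal draws. Replace the draws one at a time. Lemma 5, Lemma 2(i) and the triangle inequality give $\mathbb E\tau(h)=O(1/u)$.

Line 3 of Algorithm 1 can be implemented by first thinning the pool. If at least $\ell$ records survive, choose $\ell$ of them uniformly. Otherwise, run Line 3 on the whole pool. In the first case, the output summary is a fixed randomized function of the thinned summary.

Thinning the ideal draws gives an independent sample of size $\mathrm{Poisson}(ps)$. By Chebyshev's inequality, this size is below $\ell$ with probability at most $1/(\eta^2s)$. The size is determined by the summary. The distance in the theorem is therefore at most $2\tau(h)+2/(\eta^2s)$, whose expectation is $O(1/u)$.

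Finally, with $X$ as in the proof of Lemma 1, the expected number of single records read is $r\,\mathbb E[X;X>L]\le15rb^4/L^3=O(r/u^8)$. □

**Proof of Corollary 1.** Take $\eta=1/4$ and $s=\Theta(N/\log N)$ with a sufficiently large constant. For large $N$, the hypotheses of Theorem 1 hold with $\mathcal N=\emptyset$, and the estimators of [18] depend only on the profile.

For mutual information, estimate the entropies of the two columns and of their pair, each to within $\epsilon/3$. Apply Theorem 1 to each of the three and take a union bound. □

**Proof of Corollary 2.** Scan the values in increasing order, closing a cell as soon as its rate reaches $K$. Attach any leftover values to the last cell. Every cell is frequent. Apply Theorem 1 with cells as values and all cells named. This couples the two samples to have equal cell counts with probability $1-O(1/u)$.

Call the part of a cell before its closing value a *fringe*, and call the leftover a fringe too. There are $O(s/K)$ fringes, each of rate below $K$. By the Chernoff bound used in Lemma 2, with probability $1-O(1/u)$ every fringe has fewer than $6K$ records in each sample.

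Every initial interval of values differs from a union of cells by a subset of one fringe. The two distribution functions therefore differ by at most $6K/\ell=O(s^{-1+15\gamma})$. Integration gives the same order for the first two moments, and hence for the variance. □

**Proof of Theorem 2.** Let $H=\lceil r^2\sqrt b\rceil$, so that $N=bH$. The table has $t$ records of each of $N$ values, and $m=Ht$. Arrange $m$ slots in $H$ groups of $t$ slots. For each value independently, do the following.

1. Partition its records by the fibers of a fully random function to $\{1,\dots,m\}$.
2. Choose a uniform group.
3. Inject the parts, of which there are at most $t$, uniformly into the slots of that group.

Then map slots to blocks by a uniform random bijection. For $t=1$, this gives a fully random hash function.

*Independence.* Every record has a uniform slot, and different values are placed independently. Records of the same value collide exactly as under a fully random function. Thus any two records collide with probability $1/m$, and any three collide with probability $1/m^2$.

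These probabilities determine the law of the collision pattern of three records. Because of the random bijection, that law determines the joint law of their hash values. So $h$ is 3-wise independent.

*The block sample rarely repeats a value.* All records of a value lie in one group. Two of the $r$ blocks drawn belong to the same group with probability at most $r^2/H\le b^{-1/2}$. Some drawn block contains a value twice with probability at most $rNt^2/m^2=rb/H=o(1)$.

It remains to consider overflow records. By 3-wise independence, the block of a given record contains a repeated value with probability at most $(b+1)/H$. Otherwise, its size is at most the number of values in its group, which is distributed as $1+\mathrm{Binomial}(N-1,1/H)$. The expected number of overflow records sampled is therefore at most

$$s\big((b+1)/H+2^{1-L}\big)=o(1).$$

Hence the output repeats a value with probability at most $b^{-1/2}+o(1)$.

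*An independent sample usually does.* We have $\ell\ge s/2-1$ and $N=(1+o(1))s^2/\sqrt b$. An independent sample has no repeated value with probability at most

$$\exp\big(-\ell(\ell-1)/2N\big)\le e^{-\sqrt b/8}+o(1).$$

Whether a value repeats is determined by the profile, which proves the bound. □
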